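# Near Bayes-Optimal Information Collection on Gaussian Portfolios with a $(\log\log N)^{1+o(1)}$ Budget Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how closely a tractable sampling policy can approach the best possible one when the goal is to learn which tool of a portfolio performs best on each of a finite set of tasks. The tools have independent Gaussian Process priors with a common kernel, and the noise is Gaussian with known variance. We study a closed-form myopic policy that reduces posterior variance where two tools are likely to tie. Let $\ell=\log\log(N+16)$ and $0<\eta\le1$. We prove that after $CN\ell(\log\ell+\eta^{-3})$ samples, its expected opportunity cost is at most $1+\eta$ times that of the Bayes-optimal sequential policy with $N$ samples. The constant $C$ depends only on the number of tools, a signal-to-noise parameter and the spread of the prior means. It does not depend on the number of tasks, their weights or their correlations. The guarantee also holds for batches of any size up to $N$. For batches of size $N$, no policy can improve its dependence on $N$ by more than a factor of order $\log\log\log N$.

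*Keywords:* Information Collection, Optimal Learning, Gaussian Processes, Contextual Ranking and Selection, Approximation Guarantees

## 1. Introduction

We consider an experimenter who must decide which tool to use on each of a set of tasks. Performance can only be learned from noisy samples, and similar tasks give correlated results. Pearce and Branke (2017) modelled this problem with Gaussian Processes and proposed the myopic policy REVI. It finds the correct mapping in the limit of an infinite budget, and it clearly beats Latin Hypercube designs in their experiments.

The question of efficiency has a sharper form. For each budget $N$, the best possible sequential policy is defined by a dynamic program that is far too large to solve. How many more samples does a computable policy need in order to do as well? The applications place three demands on an answer.

1. *Algorithm portfolios.* There may be many more problem instances than affordable runs. A guarantee should hold at finite budgets and should not deteriorate with the number of tasks.

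2. *Online marketing.* Viewers form clusters of unequal size and value, in feature spaces with no regular geometry. A guarantee should hold for every kernel and all task weights.

3. *Personalized medicine.* Outcomes arrive slowly, so patients are enrolled in groups. A guarantee should survive when samples are taken in batches.

We give a guarantee that meets all three demands, for independent tools with a common kernel and known Gaussian noise. It concerns a policy, RTV, that sums the effect of a sample over all tasks as REVI does, but weights each task by the posterior density of a tie. Fix $\eta$, the number of tools, and bounds on the signal-to-noise parameter and the spread of the prior means. Then RTV comes within a factor $1+\eta$ of the optimal opportunity cost for budget $N$ after
$$O(N\,\log\log N\,\log\log\log N)$$
samples. The fully sequential version has no parameters and needs to know neither $N$ nor $\eta$. To our knowledge, no multiplicative finite-budget guarantee against the Bayes-optimal policy has been published for this problem.

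Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the policy and the main theorem, Section 5 gives a lower bound for batched sampling, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

REVI belongs to the Knowledge Gradient family (Frazier et al., 2009). Pearce and Branke (2017) prove that it is consistent, and refer to an online appendix for a bound on its suboptimality gap. Ding et al. (2022) prove consistency for continuous covariates, and Bect et al. (2019) do so for a wide class of one-step designs. Du et al. (2022) and Cakmak et al. (2022) study large-deviation rates for finitely many contexts as the budget tends to infinity. Char et al. (2019) and Brunskill et al. (2026) give finite-budget regret bounds in terms of complexity measures. These bounds do not compare a policy with the best policy for the given prior.

Such comparisons usually rely on submodularity (Golovin and Krause, 2011; Wang and Powell, 2018), which fails for the value of information (Frazier and Powell, 2010). Chen et al. (2017) and Ghuge et al. (2021) handle correlated outcomes over finitely many hypotheses. Their overheads are at least logarithmic in the number of hypotheses. Mussmann (2026) bounds the risk ratio of greedy sampling in Bayesian linear regression, where the optimal design is not adaptive. Lemma A.1 below is a bound of that kind, based on the classical concavity of information functions (Pukelsheim, 2006).

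For two tools, our criterion is the targeted integrated variance of Picheny et al. (2010), applied to the difference of the tools with a target window of width zero. Our contribution is the guarantee. Running a reference policy on top of existing data is a standard device (Golovin and Krause, 2011). The main new step is to run it on portfolios perturbed at many scales by the Gaussian noise operator (O'Donnell, 2014). Doubly logarithmic numbers of batches are familiar from minimax bandit theory (Perchet et al., 2016; Li and Scarlett, 2022), where the benchmark is a worst-case rate.

## 3. Problem Definition

There are $M$ tasks with features $x_i$ and weights $w_i>0$, and $A\ge2$ tools. The performance vectors $\theta_a\in\mathbb R^M$ are independent, with
$$\theta_a\sim\mathcal N(\mu_a^0,K),\qquad K_{ij}=k(x_i,x_j).$$
Here $K$ is any positive semidefinite matrix with positive diagonal. Sampling the pair $(i,a)$ returns $\theta_{i,a}$ plus independent Gaussian noise of known variance $\sigma_a^2>0$.

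A policy $\pi$ chooses each pair from the earlier observations, possibly at random. At the end, the mapping $S$ gives each task the tool with the largest posterior mean. The expected opportunity cost is
$$\mathrm{OC}(\pi)=\mathbb E\sum_{i=1}^M w_i\Big(\max_a\theta_{i,a}-\theta_{i,S(x_i)}\Big),$$
where the expectation includes the prior. Let $\mathrm{OPT}(N)$ be the infimum of $\mathrm{OC}(\pi)$ over all policies that take at most $N$ samples.

Our constants depend on the portfolio only through $\Gamma=A\kappa e^{\gamma^2}$, where
$$\kappa=\frac{\max_iK_{ii}+\max_a\sigma_a^2}{\min_a\sigma_a^2},\qquad 
\gamma=\max_{i,a,b}\frac{|\mu^0_{i,a}-\mu^0_{i,b}|}{\sqrt{K_{ii}}}.$$
With equal noise variances, $\kappa$ is one plus the signal-to-noise ratio. The benchmarks of Pearce and Branke (2017) have $\gamma=0$.

## 4. Methodologies

Given the data, the tools remain independent, with posteriors $\mathcal N(\mu_a,\Sigma_a)$. A sample at $(i,a)$ lowers the variance of $\theta_{j,a}$ by
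$$\tilde\sigma_j(i,a)^2=\frac{\Sigma_{ji,a}^2}{\Sigma_{ii,a}+\sigma_a^2}.$$

A *comparison* is a task together with an unordered pair of tools. We write it as $\alpha=(i,a,b)$ and give it weight $w_\alpha=w_i$. The difference $f_\alpha=\theta_{i,a}-\theta_{i,b}$ has a posterior $\mathcal N(\Delta_\alpha,s_\alpha^2)$, and we put $z_\alpha=|\Delta_\alpha|/s_\alpha$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(z)=\phi(z)-z\Phi(-z)$. Define
$$p_\alpha=\frac{\phi(z_\alpha)}{s_\alpha},\qquad r_\alpha=s_\alpha\psi(z_\alpha),\qquad h_\alpha=s_\alpha\phi(z_\alpha)=p_\alpha s_\alpha^2 .$$
Thus $p_\alpha$ is the posterior density of a tie, and $r_\alpha$ is the expected cost of choosing between the two tools by their posterior means. The larger quantity $h_\alpha$ is the cost of choosing each with its posterior probability of being the better one.

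Suppose a batch chosen now reduces $s_\alpha^2$ to $V_\alpha$. The new mean has distribution $\mathcal N(\Delta_\alpha,s_\alpha^2-V_\alpha)$, so convolving two normal densities gives
$$\mathbb E[p_\alpha^{\rm new}\mid\text{data}]=p_\alpha,\qquad \mathbb E[h_\alpha^{\rm new}\mid\text{data}]=p_\alpha V_\alpha. \tag{1}$$

### 4.1. Regional Tie-weighted Variance Policy, RTV

We define
$$\mathrm{RTV}(i,a)=\sum_{j=1}^M W_{j,a}\,\tilde\sigma_j(i,a)^2,\qquad W_{j,a}=w_j\sum_{b\ne a}p_{(j,a,b)},$$
and sample a pair that maximizes it. By (1), this is the myopically optimal policy for reducing $\sum_\alpha w_\alpha h_\alpha$. A step costs $O(M^2A+MA^2)$ operations, compared with $O(M^2A)$ for REVI.

With batch size $B$, each stage freezes the weights $W$ and selects $B$ pairs one after another by the same rule. The covariance matrices are updated after each selection, which requires no observations. All $B$ samples are then taken. The case $B=1$ is the fully sequential policy.

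### 4.2. Comparison with the Bayes-Optimal Policy

Take any policy $\pi$ with $N$ samples and opportunity cost $\varepsilon$, and let $H$ be the expectation of $\sum_\alpha w_\alpha h_\alpha$ under RTV.

To resolve a comparison with $z_\alpha\le z_0$, the policy $\pi$ must remove on average a fraction of order $1/z_0^2$ of its variance. RTV can match this progress. That alone is not enough, because $z_\alpha^2$ can be of order $\log N$, and $H$ may have to fall by a power of $N$.

We therefore imagine running $\pi$ on a portfolio perturbed by noise of size $\rho$. The perturbed portfolio still has the prior distribution, so $\pi$ performs well on it. A comparison with $|f_\alpha|\le\rho$ has a chance of becoming a near tie there, however confident the current posterior is, and $\pi$ must then measure it accurately. Averaging the resulting allocations gives a design that reduces $H$ to $\sqrt{\varepsilon H}$, up to logarithms. The bound improves exponentially in $z_\alpha^2$, so we may take $z_0^2=O(\log\log N)$.

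Finally, once RTV makes little progress, no policy can improve the mapping much with $N$ further samples. This gives the factor $1+\eta$.

**Theorem 4.1.** *There is a universal constant $c$ with the following property. Take any portfolio as in Section 3, integers $1\le B\le N$ and $\eta\in(0,1]$, and put $\ell=\log\log(N+16)$. If RTV is run with batch size $B$ for a total of*
$$T\ \ge\ \Gamma^{c}\,N\,\ell\,\big(\log\ell+\eta^{-3}\big)$$
*samples, where $T$ is a multiple of $B$, then $\mathrm{OC}(\mathrm{RTV})\le(1+\eta)\,\mathrm{OPT}(N)$.*

The proof is in Appendix A. It applies unchanged if RTV is started after an initial design. Since $M$ does not appear, the theorem holds uniformly over all discretizations of a continuous task space on which $\Gamma$ is bounded.

## 5. A Lower Bound for Batched Sampling

With $B=N$ and fixed $\Gamma$ and $\eta$, Theorem 4.1 uses $O(\ell\log\ell)$ stages. This is almost the smallest possible number, even for independent tasks and for policies that choose their batch sizes adaptively. The reason is that a stage can concentrate its samples only on ties that earlier stages have located.

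**Theorem 5.1.** *There is a universal constant $c$ such that, for arbitrarily large $N$, some portfolio with $A=2$, $\kappa=2$ and $\gamma=0$ has the following property. If a policy takes at most $N\log N$ samples in at most $R$ stages and has opportunity cost at most $2\,\mathrm{OPT}(N)$, then*
$$R\ge\log_2\log N-\log_2\log\log N-c .$$

The proof is in Appendix B. On these portfolios, every policy that uses batches of size $N$ needs $(1-o(1))N\log_2\log N$ samples to come within a factor two of $\mathrm{OPT}(N)$. For $B=N$, the dependence on $N$ in Theorem 4.1 is therefore optimal up to the factor $\log\ell$.

## 6. Conclusion and Future Work

For independent Gaussian tools with a common kernel and bounded $\Gamma$, a closed-form myopic policy comes within any fixed factor $1+\eta$ of the Bayes-optimal opportunity cost with a budget overhead of $(\log\log N)^{1+o(1)}$. This holds whatever the tasks, weights and correlations.

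The theorem describes scaling. We have not optimized $\Gamma^c$, and it is too large to predict performance in small experiments. We make no claim about REVI itself. Theorem 5.1 does not restrict fully sequential policies, and it remains open whether a tractable one can achieve constant overhead. Tool-specific kernels and unequal sampling costs are further directions.

## Appendix A. Proof of Theorem 4.1

### A.1. Conventions

Fix a policy $\pi$ with at most $N$ samples and put $\varepsilon=\mathrm{OC}(\pi)$. We show that RTV reaches $(1+\eta)\varepsilon$ within the stated budget. That budget does not depend on $\pi$, so the theorem follows by taking the infimum.

The letters $c,c_0,c_1,\dots$ denote universal constants that are at least 1. The letters $C,C_1,\dots$ denote numbers between 1 and a universal power of $\Gamma\ge2$. Unnumbered constants may change from line to line.

Divide performance on task $i$ by $\sqrt{K_{ii}}$, multiply $w_i$ by $\sqrt{K_{ii}}$, and rescale the weights to sum to one. This preserves the decisions of RTV and all ratios of opportunity costs. Now $K_{ii}=1$ and $s_\alpha^2\le2$. The noise variances $\sigma_{i,a}^2$ depend on the task and satisfy
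$$1+\sigma_{i,a}^2\le\kappa\,\sigma_{i,b}^2\qquad\text{for all }i,a,b. \tag{2}$$

For $z\ge0$ we have $\psi(z)=\phi(z)\int_0^\infty ye^{-zy-y^2/2}dy$ and $\Phi(-z)=\phi(z)\int_0^\infty e^{-zy-y^2/2}dy$. These give the standard estimates
$$\phi(z)/c\le(1+z)^2\psi(z)\le c\,\phi(z),\qquad -\psi'(z)=\Phi(-z)\le c(1+z)\psi(z). \tag{3}$$

A *design* is an array $\xi=(\xi_{j,a})$ of nonnegative real sample counts, with total $|\xi|$. Write $K_{ij}=u_i^\top u_j$ with unit vectors $u_i$. The posterior variance of $\theta_{i,a}$ under $\xi$ is
$$v_{i,a}(\xi)=u_i^\top P_a(\xi)^{-1}u_i,\qquad P_a(\xi)=I+\sum_j\xi_{j,a}u_ju_j^\top/\sigma^2_{j,a}. \tag{4}$$
The same formula holds after adaptive sampling, because the sampling decisions contribute no factor involving $\theta$ to the likelihood.

For a comparison $\alpha=(i,a,b)$, let $V_\alpha(\xi)$ be the variance of $f_\alpha$ after adding $\xi$ to the current data. Let $V^0_\alpha(\xi)=v_{i,a}(\xi)+v_{i,b}(\xi)$ be its variance without those data, so that $V_\alpha\le V_\alpha^0$. After stage $k$, with data $\mathcal F^k$, put
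$$J_k(\xi)=\sum_\alpha w_\alpha p_\alpha V_\alpha(\xi).$$

The function $1/v_{i,a}(\xi)=\min\{y^\top P_a(\xi)y:y^\top u_i=1\}$ is concave and nondecreasing. So is $\tau\mapsto(\sum_jW_j/\tau_j)^{-1}$ for positive $W$ and $\tau$. Hence $1/V_\alpha$, $1/V^0_\alpha$ and $1/J_k$ are concave and nondecreasing. In particular,
$$V_\alpha(\xi/m)\le m\,V_\alpha(\xi)\qquad(m\ge1). \tag{5}$$

### A.2. Progress in one stage

Define
$$H_k=\mathbb EJ_k(0),\qquad G_k=\mathbb E\min_{|\xi|\le2\kappa N}J_k(\xi),\qquad D_k=H_k-G_k,\qquad t=\frac{B}{B+2\kappa^2N}.$$
The minimum is inside the expectation. Therefore $G_k\le\mathbb EJ_k(\xi)$ for every random design with $|\xi|\le2\kappa N$, even one that depends on $\theta$.

**Lemma A.1.** *We have $1/H_{k+1}\ge(1-t)/H_k+t/G_k$. In particular, $H_{k+1}\le H_k-tD_k$.*

*Proof.* Let $\Psi=1/J_k$, and let $\xi^n$ consist of the first $n$ selections of the stage. With $\Sigma_a$ the covariance after these selections, a sample at $(i,a)$ lowers $J_k$ by
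$$\sum_jW_{j,a}\frac{\Sigma_{ji,a}^2}{\Sigma_{ii,a}+\sigma_{i,a}^2}\ \ge\ \frac1\kappa\sum_jW_{j,a}\frac{\Sigma_{ji,a}^2}{\sigma_{i,a}^2}=-\frac1\kappa\,\partial_{i,a}J_k(\xi^n).$$
RTV takes the largest decrease, so $\Psi(\xi^{n+1})-\Psi(\xi^n)\ge\kappa^{-1}\max_{i,a}\partial_{i,a}\Psi(\xi^n)$. For $|\xi|\le2\kappa N$ and $n<B$, monotonicity and concavity give
$$\Psi(\xi)-\Psi(\xi^B)\le\Psi(\xi^n+\xi)-\Psi(\xi^n)\le2\kappa^2N\big(\Psi(\xi^{n+1})-\Psi(\xi^n)\big).$$
Summing over $n$ yields $\Psi(\xi^B)\ge(1-t)\Psi(0)+t\Psi(\xi)$.

Thus $J_k(\xi^B)$ is at most a weighted harmonic mean of $J_k(0)$ and $\min J_k$. By (1), $H_{k+1}=\mathbb EJ_k(\xi^B)$. The harmonic mean is concave, so Jensen's inequality proves the first claim. It is at most the arithmetic mean, which proves the second. ∎

### A.3. Virtual runs

Fix two tools $a,b$ and put $f=\theta_a-\theta_b$. Independently of everything else, draw $\omega\sim\mathcal N(\mu_a^0+\mu^0_b,2K)$, and draw $\theta'_d$ from the prior for each $d\ne a,b$. Set
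$$\theta'_a=(\omega+f)/2,\qquad\theta'_b=(\omega-f)/2.$$
Since the kernel is common, $\theta'$ has the prior distribution. A *virtual run* is a run of $\pi$ on $\theta'$ with fresh noise.

Let $\mathcal F$ be either $\mathcal F^k$ or the trivial $\sigma$-field. Let $\mathcal F'$ add $\omega$ and the $\theta'_d$ with $d\neq a,b$ to $\mathcal F$. Let $\mathcal F^*$ also contain the history of the virtual run. The posterior of $f$ is the same under $\mathcal F'$ as under $\mathcal F$. Given $\mathcal F'$, a virtual sample of tool $a$ on task $j$ observes $f_j$ with noise variance $4\sigma^2_{j,a}$, and likewise for $b$. So $f$ is Gaussian given $\mathcal F^*$, and we mark its posterior quantities with a star.

Let $n_j$ count the virtual samples of $a$ or $b$ on task $j$. Let $\xi^*$ put $\kappa n_j$ samples on each of $(j,a)$ and $(j,b)$, so that $|\xi^*|\le2\kappa N$. Finally, let
$$E_i=\{\omega_i/2\ge\theta'_{i,d}\text{ for all }d\ne a,b\}.$$
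This event lies in $\mathcal F'$ and is independent of $(\theta,\mathcal F)$.

**Lemma A.2.** *For $\alpha=(i,a,b)$ the following hold.*

1. $\mathbb P(E_i)\ge\Gamma^{-4}$.
2. $\sum_iw_i\,\mathbb E[\mathbf 1_{E_i}r_\alpha^*]\le\varepsilon$.
3. *If $\mathcal F=\mathcal F^k$, then $V_\alpha(\xi^*)\le s_\alpha^{*2}$. If $\mathcal F$ is trivial, then $V^0_\alpha(\xi^*)\le s_\alpha^{*2}$ and $s_\alpha^{*2}\ge1/(\kappa N)$.*

*Proof.* (1) The event $E_i$ holds whenever $a$ and $b$ are the two best tools of $\theta'$ on task $i$. If their prior means were raised to $\max_d\mu^0_{i,d}$, this would have probability at least $A^{-2}$. The likelihood ratio of that shift has second moment at most $e^{2\gamma^2}$. By Cauchy–Schwarz, $\mathbb P(E_i)\ge A^{-4}e^{-2\gamma^2}$.

(2) On $E_i$, the best virtual performance is $(\omega_i+|f_i|)/2$. Choosing $a$ loses $(f_i)_-$, choosing $b$ loses $(f_i)_+$, and choosing another tool loses at least $|f_i|/2$. Each of these has conditional expectation at least $r_\alpha^*$ given $\mathcal F^*$. The choice made by $\pi$ is $\mathcal F^*$-measurable, and its total expected loss is $\varepsilon$.

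(3) Under $\xi^*$, the difference of the two sample averages on task $j$ observes $f_j$ with noise variance at most $2\min_d\sigma_{j,d}^2/n_j$, by (2). The virtual samples together have noise variance at least $4\min_d\sigma_{j,d}^2/n_j$. Thus $\xi^*$ is at least as informative about $f$. For the last claim, the precision matrix analogous to (4) is at most $(1+\kappa N/2)I$. Hence $s_\alpha^{*2}\ge2/(1+\kappa N/2)\ge1/(\kappa N)$. ∎

Put $L^2=c_0\log(\Gamma N)$. For a virtual run with trivial $\mathcal F$, define
$$\Lambda_\alpha=\mathbf 1_{E_i}\,\frac{s_\alpha^*}{L}\,\mathbf 1\{|f_i|\le s^*_\alpha/L\}.$$

**Lemma A.3.** *If the universal constant $c_0$ is large enough, then $\varepsilon\ge e^{-L^2/2}$ and $\sum_iw_i\mathbb E\Lambda_{(i,a,b)}\le c\,\varepsilon$.*

*Proof.* For $z\ge0$, $L\ge1$ and $|y|\le1/L$, we have $\phi(z+y)\le e\,\phi(\min\{z,L\})$. Therefore, using (3),
$$\mathbb E[\Lambda_\alpha\mid\mathcal F^*]\le\mathbf 1_{E_i}\frac{2e\,s_\alpha^*}{L^2}\,\phi(\min\{z_\alpha^*,L\})\le c_2\big(\mathbf 1_{E_i}r_\alpha^*+e^{-L^2/2}\big).$$
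By Lemma A.2, $\sum_iw_i\mathbb E\Lambda_\alpha\le c_2(\varepsilon+e^{-L^2/2})$.

On the other hand, $\delta=(\kappa N)^{-1/2}/L$ is at most $s^*_\alpha/L$. The variable $f_i$ has prior variance 2 and prior mean at most $\gamma$ in absolute value. Hence
$$\mathbb E\Lambda_\alpha\ge\delta\,\mathbb P(E_i)\,\mathbb P(|f_i|\le\delta)\ge\frac1{CNL^2},$$
where $C$ does not depend on $c_0$. For large $c_0$ the right side is at least $2c_2(\Gamma N)^{-c_0/2}=2c_2e^{-L^2/2}$. Both claims follow. ∎

### A.4. The perturbed design

Write $H_k^{\ge Z}=\mathbb E\sum_\alpha w_\alpha h_\alpha\mathbf 1\{z_\alpha\ge Z\}$, evaluated after stage $k$.

**Lemma A.4.** *There are a number $\beta=CL^{10}\ge A^2$ and a design $\xi$, depending on $\theta$, with $|\xi|\le2\kappa N$, such that for all $k$ and all $Z\ge0$,*
$$\mathbb E\sum_\alpha w_\alpha p_\alpha V_\alpha(\xi)\,\mathbf 1\{z_\alpha\ge Z\}\le\big(\beta e^{-Z^2/4}\,\varepsilon\,H_k^{\ge Z}\big)^{1/2}.$$

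*Proof.* **One scale.** Fix $a,b$ and $\rho\in(0,1]$. Let $\bar f=\mu_a^0-\mu_b^0$, draw an independent $g\sim\mathcal N(0,2K)$, and put
$$f^\rho=\bar f+\sqrt{1-\rho^2}\,(f-\bar f)+\rho g.$$
This vector has the same distribution as $f$. Perform a virtual run with $f^\rho$ in place of $f$ and with trivial $\mathcal F$. Define
$$\xi^{ab,\rho}=\mathbb E[\xi^*\mid\theta],\qquad\bar\Lambda^\rho_\alpha=\mathbb E[\Lambda_\alpha\mid\theta]>0.$$
Concavity and Lemma A.2 give $1/V^0_\alpha(\xi^{ab,\rho})\ge\mathbb E[(s_\alpha^*)^{-2}\mid\theta]$.

Suppose that $|f_i|\le\rho$ or that $\rho=1$. Given $\theta$, the variable $f_i^\rho$ is normal with variance $2\rho^2$ and mean at most $(1+\gamma)\rho$ in absolute value. It is independent of $E_i$. So, for $0<\delta\le\rho$,
$$\mathbb P\big(E_i,\ |f_i^\rho|\le\delta\mid\theta\big)\ge\frac{\delta}{C_1\rho}.$$
Considering the cases $s^*_\alpha\le L\delta$ and $s_\alpha^*>L\delta$ shows that
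$$\mathbf 1_{E_i}\mathbf 1\{|f^\rho_i|\le\delta\}\le\frac{L^2\delta^2}{s_\alpha^{*2}}+\frac{\Lambda_\alpha}{\delta}.$$
Taking conditional expectations gives
$$\frac{\delta}{C_1\rho}\le\frac{L^2\delta^2}{V^0_\alpha(\xi^{ab,\rho})}+\frac{\bar\Lambda_\alpha^\rho}{\delta}\qquad(0<\delta\le\rho).$$
Choose $\delta^2=2C_1\rho\bar\Lambda^\rho_\alpha$. If $\delta\le\rho$, we obtain $V_\alpha^0(\xi^{ab,\rho})\le2C_1L^2\rho\delta$. If $\delta>\rho$, then $\rho^2$ obeys the same bound. In both cases,
$$\min\{V_\alpha^0(\xi^{ab,\rho}),\rho^2\}\le CL^2\rho^{3/2}(\bar\Lambda_\alpha^\rho)^{1/2}. \tag{6}$$

**All scales.** Use the grid $\rho=2^{-j}$, $0\le j\le\lceil L^2\rceil$. It has at most $3L^2$ points, and its smallest point is at most $\varepsilon$ by Lemma A.3. Let $\xi$ be the average of $\xi^{ab,\rho}$ over all pairs of tools and all grid points. Put $\bar\Lambda_\alpha=\sum_\rho\bar\Lambda_\alpha^\rho$. Lemma A.3 gives
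$$\mathbb E\sum_\alpha w_\alpha\bar\Lambda_\alpha\le CL^2\varepsilon. \tag{7}$$

Consider a comparison with $s_\alpha\ge\varepsilon$. Take the smallest grid point $\rho\ge\max\{s_\alpha,|f_\alpha|\}$, or $\rho=1$ if there is none. Then $\rho\le2(s_\alpha+|f_\alpha|)$ and $s_\alpha^2\le2\rho^2$. Since $V_\alpha\le\min\{V_\alpha^0,s_\alpha^2\}$, inequalities (5) and (6) give
$$V_\alpha(\xi)\le CL^4(s_\alpha+|f_\alpha|)^{3/2}\bar\Lambda_\alpha^{1/2}.$$
The posterior of $f_\alpha$ is normal, so
$$p_\alpha^2\,\mathbb E\big[(s_\alpha+|f_\alpha|)^3\mid\mathcal F^k\big]\le c\,h_\alpha\,\phi(z_\alpha)(1+z_\alpha)^3\le c\,h_\alpha e^{-z_\alpha^2/4}.$$
By Cauchy–Schwarz and (7), these comparisons contribute at most $CL^5(e^{-Z^2/4}\varepsilon H_k^{\ge Z})^{1/2}$.

If $s_\alpha<\varepsilon$ and $z_\alpha\ge Z$, then $p_\alpha V_\alpha(\xi)\le h_\alpha\le\varepsilon e^{-Z^2/2}$. These comparisons contribute at most $\min\{H_k^{\ge Z},A^2\varepsilon e^{-Z^2/2}\}$, which is at most the geometric mean of the two terms. ∎

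Taking $Z=0$ gives
$$G_k\le\sqrt{\beta\varepsilon H_k}. \tag{8}$$
Now set $z_0^2=4\log\beta$ and take $Z=z_0$. No term of $J_k$ increases when a design is added, so
$$D_k\ge H_k^{\ge z_0}-\big(\varepsilon H_k^{\ge z_0}\big)^{1/2}\ge\tfrac12\big(H_k^{\ge z_0}-\varepsilon\big).$$
Hence
$$H_k^{\ge z_0}\le2D_k+\varepsilon. \tag{9}$$

### A.5. Comparisons close to a tie

**Lemma A.5.** *Let $\mathcal F'\subseteq\mathcal F^*$. Suppose a variable has posteriors $\mathcal N(\Delta,s^2)$ and $\mathcal N(\Delta^*,s^{*2})$ under these $\sigma$-fields, with $0<s^*\le s$. Define $z,r,z^*,r^*$ as in Section 4, and put $Q=\mathbb E[1-s^{*2}/s^2\mid\mathcal F']$. If $Z\ge\max\{1,z\}$ and $0<\lambda\le Z^2/2$, then*
$$\mathbb P\big(r^*<e^{-c_1\lambda}r\mid\mathcal F'\big)\le Z^2Q\,(\lambda^{-1}+\lambda^{-2}).$$

*Proof.* The law of total variance gives $\mathbb E[(\Delta^*-\Delta)^2\mid\mathcal F']=s^2Q$. By Markov's inequality, outside an event of the stated probability,
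$$1-s^{*2}/s^2\le\lambda/Z^2\qquad\text{and}\qquad|\Delta^*-\Delta|\le\lambda s/Z.$$
Then $s/s^*\le1+\lambda/Z^2\le e^\lambda$, and
$$z^*\le(z+\lambda/Z)(1+\lambda/Z^2)\le z+3\lambda/Z\le3Z.$$
By (3), $\log\psi$ is decreasing with slope at most $cZ$ in absolute value on $[0,3Z]$. Hence $\psi(z^*)\ge e^{-3c\lambda}\psi(z)$. ∎

**Lemma A.6.** *For $1\le\lambda\le z_0^2/2$,*
$$H_k\le C_2\,z_0^2\big(e^{c_1\lambda}\varepsilon+D_k/\lambda\big).$$

*Proof.* Fix $a,b$ and perform a virtual run with $\mathcal F=\mathcal F^k$. On $\{z_\alpha<z_0\}$, (3) gives $r_\alpha\ge h_\alpha/(cz_0^2)$. Lemma A.5 with $Z=z_0$ then gives
$$\mathbb E[r_\alpha^*\mid\mathcal F']\ge\frac{e^{-c_1\lambda}}{cz_0^2}\,h_\alpha\Big(1-\frac{2z_0^2Q_\alpha}{\lambda}\Big).$$
By part 3 of Lemma A.2,
$$\sum_iw_i\mathbb E[h_\alpha Q_\alpha]=\sum_iw_i\mathbb E[p_\alpha(s_\alpha^2-s_\alpha^{*2})]\le\mathbb E[J_k(0)-J_k(\xi^*)]\le D_k.$$
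Multiply the first inequality by $w_i\mathbf 1_{E_i}\mathbf 1\{z_\alpha<z_0\}$, sum over $i$ and take expectations. The event $E_i$ is independent of $\mathcal F^k$, so parts 1 and 2 of Lemma A.2 yield
$$\Gamma^{-4}\sum_iw_i\mathbb E[h_\alpha\mathbf 1\{z_\alpha<z_0\}]\le cz_0^2e^{c_1\lambda}\varepsilon+2z_0^2D_k/\lambda.$$
Sum over the pairs of tools and add (9), using $2\le z_0^2/\lambda$. ∎

Let $\mathrm{OC}_k$ be the expected opportunity cost of RTV after stage $k$. It is nonincreasing in $k$, because a maximum of posterior means is a submartingale.

**Lemma A.7.** *There is a constant $C_3$ such that $D_k\le\eta^3\varepsilon/C_3$ implies $\mathrm{OC}_k\le(1+\eta)\varepsilon$.*

*Proof.* Run $\pi$ on the true portfolio with fresh noise, ignoring $\mathcal F^k$. Stars now refer to the posterior given both sets of data. The best mapping under this posterior is at least as good as the mapping of $\pi$, so
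$$\mathrm{OC}_k-\varepsilon\le\sum_iw_i\,\mathbb E\big[\max_b\mu^*_{i,b}-\max_b\mu_{i,b}\big].$$
Let $a$ be the tool chosen for task $i$ under $\mathcal F^k$. Then
$$\mathbb E\big[\max_b\mu^*_{i,b}-\mu_{i,a}\mid\mathcal F^k\big]\le\sum_{b\ne a}\mathbb E\big[(\mu_{i,b}^*-\mu^*_{i,a})_+\mid\mathcal F^k\big].$$
For $\alpha=(i,a,b)$, the expectation of $(\theta_{i,b}-\theta_{i,a})_+$ is $r_\alpha$ under $\mathcal F^k$. Under the starred posterior it is $(\mu_{i,b}^*-\mu_{i,a}^*)_++r_\alpha^*$. Each term on the right therefore equals $r_\alpha-\mathbb E[r_\alpha^*\mid\mathcal F^k]$.

Apply Lemma A.5 with $Z=1+z_\alpha$ and $\lambda\le1/2$. Together with (3), it gives
$$r_\alpha-\mathbb E[r^*_\alpha\mid\mathcal F^k]\le c_1\lambda r_\alpha+c\,h_\alpha Q_\alpha/\lambda^2.$$
Each of these $r_\alpha$ is at most the posterior opportunity cost of task $i$. If $\xi^\pi$ denotes the sample counts of $\pi$, then
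$$\sum_\alpha w_\alpha\mathbb E[h_\alpha Q_\alpha]=\mathbb E[J_k(0)-J_k(\xi^\pi)]\le D_k.$$
Hence
$$\mathrm{OC}_k-\varepsilon\le c_1\lambda A\,\mathrm{OC}_k+cD_k/\lambda^2.$$
Take $\lambda=\eta/(4c_1A)$, and choose $C_3$ so that the last term is at most $\eta\varepsilon/2$. Then $\mathrm{OC}_k\le\varepsilon(1+\eta/2)/(1-\eta/4)\le(1+\eta)\varepsilon$. ∎

### A.6. Counting the stages

By Lemma A.1, $H_k$ is nonincreasing. We divide the run into three phases.

*Phase 1.* Put $y_k=(\beta\varepsilon/H_k)^{1/2}$. Since $H_0\le A^2\le\beta$, Lemma A.3 gives $y_0\ge e^{-L^2/4}$. By Lemma A.1 and (8), $y_{k+1}^2\ge(1-t)y_k^2+ty_k$. While $y_k\le1/2$, this implies
$$y_{k+1}^2\ge y_k^2+ty_k/2.$$
In particular $2y_{k+1}/t\ge(2y_k/t)^{1/2}$, so $y_k\ge t/4$ after $\lceil\log_2L^2\rceil$ stages. From then on $y_{k+1}\ge y_k+t/8$ while $y_k\le1/2$. After $\lceil4/t\rceil$ more stages we have $y_k\ge1/2$, that is, $H_k\le4\beta\varepsilon$.

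*Phase 2.* Put $X_k=\log\big(H_k/(2C_2z_0^2\varepsilon)\big)$. After Phase 1, $X_k\le\log\beta=z_0^2/4$. While $X_k\ge c_1$, apply Lemma A.6 with $\lambda=X_k/c_1$. Its first term is then $H_k/2$, so
$$D_k\ge\frac{X_kH_k}{2c_1C_2z_0^2}.$$
Lemma A.1 now gives
$$X_{k+1}\le X_k\Big(1-\frac{t}{2c_1C_2z_0^2}\Big).$$
After at most $Ct^{-1}z_0^2\log z_0^2$ stages we have $X_k\le c_1$, and thus $H_k\le Cz_0^2\varepsilon$.

*Phase 3.* By Lemma A.1, the sum of $tD_k$ over all later stages is at most $Cz_0^2\varepsilon$. Among the next $Ct^{-1}z_0^2\eta^{-3}$ stages there is therefore one with $D_k\le\eta^3\varepsilon/C_3$. By Lemma A.7, the opportunity cost is at most $(1+\eta)\varepsilon$ from that stage on.

In total we have used at most $Ct^{-1}z_0^2(\log z_0^2+\eta^{-3})$ stages. Now $B/t\le3\kappa^2N$ and $z_0^2=4\log(CL^{10})\le C\ell$. The number of samples is therefore at most $CN\ell(\log\ell+\eta^{-3})$. ∎

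## Appendix B. Proof of Theorem 5.1

Take two tools with zero prior means, $K=I$, unit noise variances and weights $1/M$. For an integer $J\ge1$, put $d=2^J$ and $M=d^5$.

**A sequential policy.** Treat the tasks separately. At step $j=0,\dots,J$, bring the sample count of both tools up to $4^j$. The difference of the sample means is $f+e_j$, where $e_j\sim\mathcal N(0,2\cdot4^{-j})$ is independent of the true difference $f$. Stop and choose by its sign as soon as
$$|f+e_j|\ge a_j:=4\cdot2^{-j}\sqrt{J-j}.$$

A wrong choice at step $j$ requires $|e_j|\ge\max\{a_j,|f|\}$. Since $f$ has bounded density, the expected loss per task is at most
$$c\sum_j\mathbb E\big[e_j^2\mathbf 1\{|e_j|\ge a_j\}\big]\le c\sum_j4^{-j}e^{-2(J-j)}\le c\,d^{-2}.$$
The expected number of samples per task is at most $2+c\sum_j4^ja_j\le c_3d$, with $c_3$ an integer. The number never exceeds $2d^2$.

Set $N=2c_3dM$, and stop the policy if it exhausts this budget. By Chebyshev's inequality this has probability at most $2d^{-4}$. By Cauchy–Schwarz it adds at most $2d^{-2}$ to the loss. Hence
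$$\mathrm{OPT}(N)\le c\,d^{-2}. \tag{10}$$

**Policies with $R$ stages.** Fix a task, and let $\bar n$ be the expected number of samples it receives. Let $\Delta_k,s_k,z_k,p_k$ be its posterior quantities after stage $k$, and put $\tau_k=s_k^{-2}$. Then $\tau_0=1/2$, $\mathbb E\tau_k\le1+\bar n$, and $\tau_{k+1}$ is known before stage $k+1$ is observed.

By (1), $p_k$ is a positive martingale. Define a measure by $d\mathbb P^0/d\mathbb P=p_R/p_0$, which is the law of the data given a tie on this task. Since $p_k/p_0\le\sqrt{2\tau_k}$,
$$\mathbb E^0\big[\tau_{k+1}/\sqrt{\tau_k}\big]\le\sqrt2\,(1+\bar n)=:b.$$
Jensen's inequality gives $\mathbb E^0\log\tau_{k+1}\le\log b+\frac12\mathbb E^0\log\tau_k$. Iterating,
$$\mathbb E^0\log\tau_R\le(2-2^{1-R})\log b.$$

Under $\mathbb P^0$, the conditional law of $\Delta_{k+1}$ is $\mathcal N(\Delta_k,s_k^2-s_{k+1}^2)$ reweighted by $\exp(-\Delta^2/(2s_{k+1}^2))$. This is a normal law with mean $\Delta_ks_{k+1}^2/s_k^2$ and variance at most $s_{k+1}^2$. Thus $\mathbb E^0z_{k+1}^2\le\mathbb E^0z_k^2+1$, and so $\mathbb E^0z_R^2\le R$.

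By (3) and Jensen's inequality, the expected loss on the task is
$$\mathbb E[s_R\psi(z_R)]=p_0\,\mathbb E^0\Big[\frac{\psi(z_R)}{\tau_R\,\phi(z_R)}\Big]\ge\frac1c\,\mathbb E^0\Big[\frac1{\tau_R(1+z_R^2)}\Big]\ge\frac{(1+\bar n)^{-2+2^{1-R}}}{cR}.$$
This bound is convex and decreasing in $\bar n$. The average of $\bar n$ over the tasks is at most $2c_3d\log N$, so
$$\mathrm{OC}\ge\frac{d^{-2}\,d^{\,2^{1-R}}}{cR\log^2N}.$$

If $\mathrm{OC}\le2\,\mathrm{OPT}(N)$, then (10) gives $d^{\,2^{1-R}}\le cR\log^2N$. If $R\ge\log N$, there is nothing to prove. Otherwise $2^{1-R}\log d\le c\log\log N$. Since $N=2c_3d^6$, it follows that $2^R\ge\log N/(c\log\log N)$. ∎
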